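# Sharp Excess Risk Bounds for Convex Coupled Matrix and Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case transductive Rademacher complexity of completion with coupled trace norms and prove a matching minimax lower bound. The two bounds agree up to a factor that is independent of the dimensions, weights, radius and sample sizes. For the coupled overlapped trace norm of an $n\times n\times n$ tensor and an $n\times n$ matrix, with radius $B$ and $s\gg n^{3/2}$ arbitrarily placed samples, we improve the bound of order $Bn/s$ of Wimalawarne, Yamada and Mamitsuka to $Bs^{-2/3}$, with the optimal leading constant $1/3$. For bounded entries and ranks at most $r$, the required sample size falls from $r^{1/2}n^{5/2}$ to $r^{3/4}n^{9/4}$. The analysis covers overlapped, latent and mixed norms of any number of tensors of any order. For each order, we also find the best sample exponent that any such norm can attain.

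## 1 Introduction

Low-rank completion is a standard way to predict the missing entries of a matrix or tensor. A tensor often comes with a matrix of side information on one of its modes, and the two can then be completed together (Acar et al., 2011). Wimalawarne, Yamada and Mamitsuka (2017), hereafter WYM, made this problem convex by introducing *coupled norms*, which combine trace norms of concatenated unfoldings.

The main results of WYM, their Theorems 3–5, bound the excess risk without any assumption on where the samples lie. For the coupled overlapped norm of an $n_1\times n_2\times n_3$ tensor and an $n_1\times m$ matrix, they bound the Rademacher complexity of a set of $s$ samples by a constant times

$$
\frac{\Lambda B}{s}\max\Big\{\sqrt{n_1}+\sqrt{n_2n_3+m},\ \min_{k=2,3}\Big(\sqrt{n_k}+\sqrt{n_1n_2n_3/n_k}\Big)\Big\}. \tag{1}
$$

Here $\Lambda$ is the Lipschitz constant of the loss and $B$ is the radius of the norm ball. Ranks enter through the choice

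$$
B=\sqrt{r_{(1)}}\,(B_{\mathcal T}+B_M)+(\sqrt{r_2}+\sqrt{r_3})\,B_{\mathcal T}, \tag{2}
$$

where $r_{(1)},r_2,r_3$ are the ranks of the three regularized matrices and $B_{\mathcal T},B_M$ bound the Frobenius norms.

Regularizing the coupled unfolding alone already gives (1). This might seem unavoidable, because under Gaussian measurements a sum of trace norms is essentially no better than its best summand (Mu et al., 2014; Oymak et al., 2015). We show that under arbitrary sampling the sum is polynomially better. Different parts of a sample set are best controlled by different unfoldings, and the dual norm allows this choice to be made entry by entry.

Our contributions are the following.

- Under the assumptions of WYM, we replace the maximum in (1) by essentially $s^{1/3}/3+\sqrt m+\max_k\sqrt{n_k}$. The exponent and the constant $1/3$ are optimal (Theorem 1).
- For every coupled norm, we show that the worst sample sets are boxes, up to a constant factor. The resulting rate has no logarithmic loss and is minimax optimal over the norm ball (Theorem 2).
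- For each individual sample set, we bound the complexity from both sides by the value of a second-order cone program (Theorem 3).
- We find the exact sample exponents of the overlapped, square and tensor-train norms, and the optimal exponent over all coupled norms of each order (Theorem 4).

Section 2 reviews earlier work. Section 3 describes the norms and their duals, and Section 4 optimizes the decomposition that appears in the dual norm. Section 5 states the risk bounds, Section 6 evaluates them for particular norms, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

The closest work is that of WYM, who build on the distribution-free analysis of matrix completion by Shamir and Shalev-Shwartz (2014). Later papers derive Rademacher bounds for coupled nuclear norms (Wimalawarne and Mamitsuka, 2018), scaled and higher-order coupled norms (Wimalawarne et al., 2020), reshaped nuclear norms (Wimalawarne and Mamitsuka, 2021), and coupled tensor rings (Huang et al., 2020). These papers obtain their gains by changing the model. We know of no earlier distribution-free bound in which a sum of trace norms is polynomially better than its best summand.

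Other regularizers can need fewer samples. Examples are max-norms (Srebro and Shraibman, 2005; Ghadermarzy et al., 2017) and, under uniform sampling, sum-of-squares norms (Barak and Moitra, 2016). Accurate side information also helps under random sampling (Yu and Xi, 2020; Li and Ng, 2026). These results concern different hypothesis classes and are consistent with our lower bounds.

Several of our tools are known. The dual of an overlapped norm is due to Tomioka and Suzuki (2013). Controlling some entries by the boundedness of the loss and the rest by a spectral norm is an idea of Shamir and Shalev-Shwartz (2014). Sampling a submatrix is a known way to make trace-norm learning hard (Salakhutdinov and Srebro, 2010; Hazan et al., 2012). The row-plus-column norm comes from the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991). Our Lemma 3 is a pointwise form of the entropy chain rule, in the spirit of the box theorem of Bollobás and Thomason (1995) and the set decompositions of Romashchenko et al. (2002). The new step is to use it to divide each entry of the noise among the unfoldings.

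## 3 Proposed Method

We keep the completion model of WYM and change the way its dual norm is estimated.

**Notations:** We consider $L$ arrays, each of order between $2$ and $K$. Array $\ell$ has index set $I_\ell=\prod_k[n_{\ell k}]$, and $I$ is the disjoint union of these sets. A coupled tensor is an element $\mathbf W=(\mathcal W^1,\dots,\mathcal W^L)$ of $\mathbb R^I$. For a nonempty proper set $A$ of modes, the unfolding $W_{(A)}$ has its rows indexed by the modes in $A$ and its columns by the other modes. We write $[X;Y]$ for side-by-side concatenation, $\circ$ for the entrywise product, $\mathbf 1_S$ for the indicator of $S$, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. For a vector $a$, we put $a_A=\prod_{k\in A}a_k$.

### 3.1 Existing Matrix Norms

The trace norm $\|\cdot\|_{\rm tr}$ is dual to the spectral norm $\|\cdot\|_{\rm op}$. We also use

$$
\|X\|_{\rm rc}=\min_{X'+X''=X}\Big(\sum_i\|X'_{i\cdot}\|_2+\sum_i\|X''_{\cdot i}\|_2\Big).
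$$

Its dual, $\|\cdot\|_{\rm line}$, is the largest Euclidean norm of a row or column. A matrix with one nonzero row or column has equal trace and Frobenius norms, so $\|X\|_{\rm tr}\le\|X\|_{\rm rc}$.

### 3.2 Coupled Tensor Norms

A coupled norm has $J$ *terms*. We write $\ell\sim j$ if term $j$ involves array $\ell$. In that case the term specifies a set of modes $A_{j\ell}$ and a weight $\gamma_{j\ell}>0$. The unfoldings in one term have the same number of rows, and we concatenate them as

$$
\mathbf W_{[j]}=\big[\gamma_{j\ell}W^\ell_{(A_{j\ell})}\big]_{\ell\sim j}.
$$

We write $\mathbf W_{\langle j\rangle}$ for the same concatenation with the reciprocal weights.

The terms are partitioned into *groups* $G$, one for each latent component. Let $I(j)=\bigcup_{\ell\sim j}I_\ell$ and $I(G)=\bigcup_{j\in G}I(j)$. We say that $G$ *covers* $\ell$ if $I_\ell\subseteq I(G)$, and we require every array to be covered by some group. The coupled norm is

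$$
\|\mathbf W\|_{\rm cn}=\min\Big\{\sum_G\sum_{j\in G}\|\mathbf W^G_{[j]}\|_{\rm tr}\ :\ \sum_G\mathbf W^G=\mathbf W,\ \operatorname{supp}\mathbf W^G\subseteq I(G)\Big\}. \tag{3}
$$

This includes the overlapped, latent, scaled latent and mixed norms of WYM. The norms in their Theorems 3–5 have the terms $[T_{(1)};M]$, $T_{(2)}$ and $T_{(3)}$, arranged as follows.

| Norm | Groups | Weights of the terms |
|---|---|---|
| $(\mathrm O,\mathrm O,\mathrm O)$ | $\{1,2,3\}$ | $1,\ 1,\ 1$ |
| $(\mathrm S,\mathrm S,\mathrm S)$ | $\{1\},\{2\},\{3\}$ | $n_1^{-1/2},\ n_2^{-1/2},\ n_3^{-1/2}$ |
| $(\mathrm S,\mathrm O,\mathrm O)$ | $\{1\},\{2,3\}$ | $n_1^{-1/2},\ 1,\ 1$ |

Let $\|\cdot\|_{\rm abs}$ be the norm obtained from (3) by replacing $\|\cdot\|_{\rm tr}$ with $\|\cdot\|_{\rm rc}$. It dominates $\|\cdot\|_{\rm cn}$ and is invariant under sign changes of entries. By convexity, both it and its dual are therefore nondecreasing in the absolute value of each entry.

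### 3.3 Dual Norms

A *splitting* of $\mathbf Z\in\mathbb R^I$ is a family $(\mathbf Z^j)_{j\le J}$ such that $\mathbf Z^j$ is supported on $I(j)$ and, for every group $G$,

$$
\sum_{j\in G}\mathbf Z^j=\mathbf Z\quad\text{on } I(G).
$$

The next lemma is the duality of Tomioka and Suzuki (2013) and WYM in this notation.

**Lemma 1.** *With the minima taken over all splittings of $\mathbf Z$,*

$$
\|\mathbf Z\|_{{\rm cn}^*}=\min\max_j\|\mathbf Z^j_{\langle j\rangle}\|_{\rm op},\qquad
\|\mathbf Z\|_{{\rm abs}^*}=\min\max_j\|\mathbf Z^j_{\langle j\rangle}\|_{\rm line}.
$$

## 4 Optimization

Bound (1) results from giving the whole noise tensor to one term. This section describes two better splittings (see Appendix A for proofs).

The first comes from a convex program. For $S\subseteq I$ and $h,B>0$, define

$$
\Gamma(S)=\max\Big\{\sum_{\alpha\in S}U_\alpha\ :\ 0\le\mathbf U\le h\mathbf 1_S,\ \|\mathbf U\|_{\rm abs}\le B\Big\}. \tag{4}
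$$

All components in the definition of $\|\mathbf U\|_{\rm abs}$ may be restricted to $S$. Thus (4) is a second-order cone program with $O(J|S|)$ variables.

**Lemma 2.** *There are $\mathbf Z$ and a splitting $(\mathbf Z^j)$ of it, all supported on $S$ and with entries in $[0,1]$, such that*

$$
\Gamma(S)=h\|\mathbf 1_S-\mathbf Z\|_1+B\max_j\|\mathbf Z^j_{\langle j\rangle}\|_{\rm line}.
$$

The second splitting is explicit. It attaches to each sample a box that describes the shape of $S$ around that sample. For an array with dimensions $n_1,\dots,n_K$ and a real number $1\le s\le\prod_kn_k$, let

$$
\mathcal B(s)=\Big\{a\in\prod_k[1,n_k]\ :\ \prod_ka_k=s\Big\}
$$

be the set of real side lengths of boxes of volume $s$. An *$A$-section* of $S$ is a subset obtained by fixing all coordinates outside $A$.

**Lemma 3.** *Let $S\subseteq\prod_{k=1}^K[n_k]$ have $s\ge1$ elements. Each $\alpha\in S$ can be assigned a vector $t(\alpha)\in[1,\infty)^K$ with $\prod_kt_k(\alpha)=s$ and a box $a(\alpha)\in\mathcal B(s)$ so that, for every $A\subseteq[K]$ and every $A$-section $Q$,*

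$$
\sum_{\alpha\in Q}\frac1{t_A(\alpha)}\le1,\qquad \sum_{\alpha\in Q}\frac1{a_A(\alpha)}\le2^{|A|}.
$$

The unfolding $A$ turns a box $a$ into a matrix whose longer side is

$$
D_A(a)=\max\{a_A,a_{A^c}\}.
$$

We give term $j$ a share of entry $\alpha$ proportional to $\gamma_{j\ell}/\sqrt{D_{A_{j\ell}}(a(\alpha))}$. This favors the unfoldings in which the local box is closest to square. The normalizing factor and its largest value are

$$
\psi_{G\ell}(a)=\Bigg(\sum_{j\in G,\ \ell\sim j}\frac{\gamma_{j\ell}}{\sqrt{D_{A_{j\ell}}(a)}}\Bigg)^{-1},\qquad
\Psi_\ell(s)=\max_{G\text{ covers }\ell}\ \max_{a\in\mathcal B_\ell(s)}\psi_{G\ell}(a). \tag{5}
$$

Here $\mathcal B_\ell$ refers to the dimensions of array $\ell$, and $\Psi_\ell(0)=0$.

## 5 Theoretical Analysis

Fix any set $S\subseteq I$ of $s\ge1$ entries, with labels $X_\alpha$, and let $s_\ell=|S\cap I_\ell|$. As in WYM, the loss $l(w,x)$ is $\Lambda$-Lipschitz in the prediction $w$ and satisfies $|l|\le b$. The Rademacher complexity is

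$$
R(S)=\frac1s\,\mathbb E_\sigma\sup_{\|\mathbf W\|_{\rm cn}\le B}\sum_{\alpha\in S}\sigma_\alpha\,l(W_\alpha,X_\alpha),
$$

where the $\sigma_\alpha$ are independent uniform signs. Let $R^*(S)$ be the supremum of $R(S)$ over all such losses and labels. From now on, $h=b/\Lambda$ in (4).

For learning, $s$ is even and $S$ is divided uniformly at random into training and test halves. Write $\operatorname{err}_Q$ for the average loss on a set $Q$. The completion model minimizes $\operatorname{err}_{\rm Train}$ subject to $\|\mathbf W\|_{\rm cn}\le B$. WYM control its test error through the inequality

$$
\operatorname{err}_{\rm Test}(\mathbf W)-\operatorname{err}_{\rm Train}(\mathbf W)\le4R(S)+b\,\frac{11+4\sqrt{\log(1/\delta)}}{\sqrt{s/2}},
$$

which holds with probability at least $1-\delta$ (El-Yaniv and Pechyony, 2009; Shamir and Shalev-Shwartz, 2014). All our upper bounds can be inserted into it.

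For lower bounds on learning, we use the clipped squared loss

$$
l_h(w,x)=\frac{\Lambda}{4h}\big([w]_h-x\big)^2,\qquad |x|\le h,
$$

where $[w]_h$ is the point of $[-h,h]$ nearest to $w$. This loss is $\Lambda$-Lipschitz and bounded by $b$. Its minimax excess risk is

$$
\mathcal M(S)=\inf_{\widehat{\mathbf W}}\ \sup_{X\in[-h,h]^S}\Big\{\mathbb E\operatorname{err}_{\rm Test}(\widehat{\mathbf W})-\min_{\|\mathbf W\|_{\rm cn}\le B}\operatorname{err}_S(\mathbf W)\Big\}.
$$

The infimum is over all learners that see $S$, its division and the training labels. They may be randomized and may predict outside the ball.

We begin with the improvement of (1).

**Theorem 1.** *Let $\|\cdot\|_{\rm cn}$ be the $(\mathrm O,\mathrm O,\mathrm O)$ norm, and let $n_{\max}=\max_kn_k$. For every $S$ with $s_{\mathcal T}$ entries in the tensor and every $0<\varepsilon\le1/2$,*

$$
R^*(S)\le(1+\varepsilon)\frac{\Lambda B}{s}\Bigg(\frac{s_{\mathcal T}^{1/3}}3+\sqrt m+\sqrt{n_{\max}}+5\sqrt{\frac{\log(n_1+n_2+n_3)}{\log(1+\varepsilon)}}\Bigg).
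$$

*If $S$ contains a $c\times c\times c$ subtensor, then $R^*(S)\ge\min\{bc^3,\ \Lambda Bc/3\}/s$.*

Take $n_k=n$ and $m=O(n)$. If $s_{\mathcal T}/n^{3/2}\to\infty$ and $\Lambda B\le bs_{\mathcal T}^{2/3}$, the choice $c=\lfloor s_{\mathcal T}^{1/3}\rfloor$ shows that, over sets of the given sizes,

$$
\max_SR^*(S)=(1+o(1))\,\frac{\Lambda B\,s_{\mathcal T}^{1/3}}{3s}.
$$

For bounded entries and ranks at most $r$, (2) gives a radius of order $\sqrt r\,n^{3/2}$. With $\Lambda$ and $b$ fixed, (1) becomes small at $s\gg r^{1/2}n^{5/2}$, whereas Theorem 1 needs only $s\gg r^{3/4}n^{9/4}$.

The exponent $9/4$ is needed even for noiseless rank-one data. Let the tensor be all ones and the matrix zero, and let $B=3n^{3/2}$ be their coupled norm. If $S$ is a cube of even side $c\le n^{3/4}$, the indicator of the training set has norm at most $3c^2\le B$. It is therefore a global minimizer of the constrained model under the squared loss, and its test error is one.

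The next theorem treats all coupled norms.

**Theorem 2.** *For any norm (3) and any sizes $0\le s_\ell\le|I_\ell|$ with sum $s$, put*

$$
\mathcal E=\frac1s\sum_{\ell=1}^L\min\{b\,s_\ell,\ \Lambda B\,\Psi_\ell(s_\ell)\},\qquad C_{K,J}=3\cdot2^{(K-1)/2}+12\big(1+\sqrt{\log J}\big).
$$

*With the maxima taken over all $S$ of these sizes,*

$$
\frac{\mathcal E}{2^KL}\le\max_SR^*(S)\le C_{K,J}\,\mathcal E .
$$

*If $s$ is even, then also*

$$
\frac{\mathcal E}{2^{K+2}L}\le\max_S\mathcal M(S)\le4C_{K,J}\,\mathcal E,
$$

*and the completion model achieves this upper bound.*

The worst case is thus found by optimizing over at most $K$ side lengths. For the three-mode norms of WYM, $C_{3,3}<31$.

The theorem also clarifies the role of coupling. The rate $\mathcal E$ is the average of the rates of the separate arrays at radius $B$, weighted by their sample sizes. The pooled sample size in the denominator of (1) is therefore not in itself a gain from coupling.

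Finally, we consider a fixed sample set.

**Theorem 3.** *For any norm (3) with smallest weight $\gamma_{\min}$, and any $S$,*

$$
\frac{\Lambda\Gamma(S)}s\le R^*(S)\le\frac\Lambda s\Big(3\Gamma(S)+12\min\Big\{\Gamma(S),\frac B{\gamma_{\min}}\Big\}\sqrt{\log(Js)}\Big).
$$

*If $s$ is even, then $\Lambda\Gamma(S)/(4s)\le\mathcal M(S)\le4R^*(S)$, and the completion model achieves the upper bound.*

Whenever $\Gamma(S)\ge(B/\gamma_{\min})\sqrt{\log(Js)}$, the program (4) gives both quantities up to universal constants.

## 6 Evaluation

We now evaluate (5) in closed form for particular norms (see Appendix C for proofs).

### 6.1 Three-Mode Tensors

Let $n_{\min}\le n_{\rm mid}\le n_{\max}$ be the sorted dimensions of the tensor, and put

$$
\Delta(s)=\max\Big\{\min\{s,n_{\max}\},\ \min\big\{s^{2/3},\sqrt{n_{\min}s},\ n_{\min}n_{\rm mid}\big\}\Big\},\qquad \mu(s)=\min\{s,\max\{n_1,m\}\}.
$$

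**Corollary 1.** *For the three norms of WYM, Theorem 2 holds with the following values.*

| Norm | $\Psi_{\mathcal T}(s)^2$ | $\Psi_M(s)^2$ |
|---|---|---|
| $(\mathrm O,\mathrm O,\mathrm O)$ | between $\Delta(s)/9$ and $\Delta(s)$ | $\mu(s)$ |
| $(\mathrm S,\mathrm S,\mathrm S)$ | $\min\{n_{\max}s,\ \max\{n_{\max}^2,n_1n_2n_3\}\}$ | $n_1\mu(s)$ |
| $(\mathrm S,\mathrm O,\mathrm O)$ | $\min\{n_1s,\ \max\{n_1^2,n_1n_2n_3\}\}$ | $n_1\mu(s)$ |

These are sharp forms of Theorems 3–5 of WYM for all dimensions and sample sizes. Up to constants, they never exceed the dimension factors in those theorems. For the last two norms, they show that the factors of WYM are attained once the samples are numerous enough.

### 6.2 Higher-Order Tensors

WYM raise the question of how to design coupled norms for higher orders, and suggest the square norm of Mu et al. (2014). We answer it within the family (3), for the worst-case risk.

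Consider a tensor of fixed order $K\ge3$ with all dimensions $n$, coupled with an $n\times m$ matrix, where $m\le n$. Let $\Lambda=b=1$ and

$$
\bar\gamma=\min_{G\text{ covers }\mathcal T}\ \sum_{j\in G,\ \mathcal T\sim j}\gamma_{j\mathcal T}.
$$

The trace norm dominates the Frobenius norm, so $\|\mathcal T,M\|_{\rm cn}\ge\bar\gamma\|\mathcal T\|_{\rm F}$. A ball containing any tensor with unit root-mean-square entry must therefore have $B\ge\bar\gamma n^{K/2}$. We take $B=\kappa\bar\gamma n^{K/2}$ with a fixed $\kappa\ge1$.

We say that a norm has *sample exponent* $\theta$ if there are constants $c,C>0$, independent of $n$, such that:

- every $S$ of size $s\ge n^\theta$ has $R^*(S)\le C\sqrt{n^\theta/s}$;
- for every even $s\le n^\theta$, some $S$ of size $s$ has $\mathcal M(S)\ge c$.

Each norm in the table below has one group and unit weights. The matrix is attached to the mode-1 unfolding if that is present, and otherwise forms its own term. For $\kappa$ large in terms of $K$ and $r$, these balls contain every pair with entries in $[-1,1]$ whose tensor has multilinear ranks at most $r$.

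**Theorem 4.** *Let $\nu$ be the least odd integer with $\nu\ge(2K+1)/3$, and put*

$$
\theta_K=\frac{2K\nu}{3\nu-1}.
$$

*(a) The sample exponents are as follows.*

| Norm | Unfoldings $A$ | Exponent | $K=3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| Overlapped | single modes | $K^2/(K+1)$ | $9/4$ | $16/5$ | $25/6$ | $36/7$ |
| Square | $\{1,\dots,\lfloor K/2\rfloor\}$ | $(K+\lceil K/2\rceil)/2$ | $5/2$ | $3$ | $4$ | $9/2$ |
| Tensor train | $\{1,\dots,k\}$, $k<K$ | $(2K+1)/3$ | $7/3$ | $3$ | $11/3$ | $13/3$ |
| Complete | all | $\theta_K$ | $9/4$ | $3$ | $25/7$ | $30/7$ |

*(b) Take any norm (3), with terms, groups and weights that may depend on $n$. For every even $s\le n^{\theta_K}$, some $S$ of size $s$ has $\mathcal M(S)\ge2^{-K-3}$.*

Thus $\theta_K$ is the optimal exponent. For three modes, no scaling or mixing improves on the coupled overlapped norm. For $K\ge5$, the tensor-train norm (Bengua et al., 2017) is polynomially better than the square norm, and it is optimal when $K\equiv1\pmod3$. An analysis through a single unfolding gives only $K-1/2$ for the overlapped norm and about $3K/4$ for the tensor-train norm.

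## 7 Conclusion and Future Work

Dividing the noise entry by entry gives the sharp distribution-free excess risk of coupled trace norms. It lowers the sample exponent of the coupled overlapped norm from $5/2$ to $9/4$, with no change to the model or its assumptions, and it identifies the best exponent in every order.

Our minimax bounds concern competition with the whole norm ball. They do not exclude faster rates under random sampling, or for exactly low-rank data with shared factors. A localized analysis for such data would be useful. It would also be interesting to remove the exponential dependence on $K$ from the constants in Theorem 2.

# Appendices

## A Proofs for Dual Norms and Splittings

*Proof of Lemma 1.* The function $N_G(\mathbf W)=\sum_{j\in G}\|\mathbf W_{[j]}\|_{\rm tr}$ is a norm on $\mathbb R^{I(G)}$. The unit ball of (3) is the convex hull of the unit balls of these norms. Hence $\|\mathbf Z\|_{{\rm cn}^*}=\max_GN_G^*(\mathbf Z|_{I(G)})$.

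The map $\mathbf W\mapsto(\mathbf W_{[j]})_{j\in G}$ embeds $N_G$ isometrically in an $\ell_1$-sum of trace norms. By the Hahn–Banach theorem, $N_G^*(\mathbf Z|_{I(G)})$ is the least value of $\max_{j\in G}\|Y_j\|_{\rm op}$ over matrices satisfying

$$
\sum_{j\in G}\langle Y_j,\mathbf W_{[j]}\rangle=\langle\mathbf Z,\mathbf W\rangle\quad\text{for all }\mathbf W\in\mathbb R^{I(G)}.
$$

Write $Y_j=\mathbf Z^j_{\langle j\rangle}$ with $\mathbf Z^j$ supported on $I(j)$. The condition becomes $\sum_{j\in G}\mathbf Z^j=\mathbf Z$ on $I(G)$. The groups are disjoint sets of terms, so they can be optimized separately. This gives the first formula. The same argument with $\|\cdot\|_{\rm rc}$ gives the second. $\square$

*Proof of Lemma 2.* By monotonicity of $\|\cdot\|_{\rm abs}$, the value $\Gamma(S)$ is the support function at $\mathbf 1_S$ of

$$
\{\mathbf U:\|\mathbf U\|_\infty\le h\}\cap\{\mathbf U:\|\mathbf U\|_{\rm abs}\le B\}.
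$$

The dual of a maximum of two norms is the infimal convolution of their duals. Therefore

$$
\Gamma(S)=\min_{\mathbf Z}\big(h\|\mathbf 1_S-\mathbf Z\|_1+B\|\mathbf Z\|_{{\rm abs}^*}\big).
$$

Clipping a minimizer entrywise to lie between $0$ and $\mathbf 1_S$ increases neither summand. Take an optimal splitting of the clipped $\mathbf Z$ from Lemma 1. For $j\in G$, replace $Z^j_\alpha$ by

$$
Z_\alpha\,\frac{|Z^j_\alpha|}{\sum_{i\in G}|Z^i_\alpha|},\qquad\text{with }0/0=0.
$$

The result is a splitting supported on $S$ with entries in $[0,1]$. No entry has grown in absolute value, so it is still optimal. $\square$

*Proof of Lemma 3.* Let $p_k(\cdot\mid\alpha_{<k})$ be the conditional law of the $k$th coordinate of a uniform point of $S$, given its first $k-1$ coordinates. For prefixes that do not occur in $S$, let it be uniform on $[n_k]$. For $\alpha\in S$, put

$$
t_k(\alpha)=1/p_k(\alpha_k\mid\alpha_{<k}).
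$$

The chain rule gives $\prod_kt_k(\alpha)=s$.

Suppose that $q_k(\cdot\mid\alpha_{<k})$ are nonnegative functions on $[n_k]$, each with sum at most $c$. For any fixed values of the coordinates outside $A$,

$$
\sum_{(\alpha_k)_{k\in A}}\ \prod_{k\in A}q_k(\alpha_k\mid\alpha_{<k})\le c^{|A|}. \tag{6}
$$

Indeed, the coordinate with the largest index in $A$ occurs only in its own factor. Summing over it contributes at most $c$, and induction handles the remaining coordinates. The choice $q_k=p_k$ proves the first claim.

Now take $q_k=\max\{p_k,1/n_k\}$, whose sum is at most $2$. By (6), the numbers $a_k(\alpha)=\min\{t_k(\alpha),n_k\}$ satisfy the second inequality. Their product is at most $s$, and $s\le\prod_kn_k$. We can therefore increase them within $[1,n_k]$ until their product equals $s$. This preserves the inequality. $\square$

## B Proofs of Excess Risk Bounds

We use two published results.

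**Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If $V$ is a bounded set of vectors and each $\phi_\alpha$ is $\Lambda$-Lipschitz, then

$$
\mathbb E\sup_{v\in V}\sum_\alpha\sigma_\alpha\phi_\alpha(v_\alpha)\le\Lambda\,\mathbb E\sup_{v\in V}\sum_\alpha\sigma_\alpha v_\alpha.
$$

**Random matrices** (Bandeira and van Handel, 2016, Theorem 3.1 and Corollary 3.2). Let $Y$ be a fixed matrix with at most $d\ge1$ nonzero rows. Let $\rho_1$, $\rho_2$ and $\rho_*$ be its largest Euclidean row norm, Euclidean column norm and absolute entry. For $0<\varepsilon\le1/2$ and $c_\varepsilon=5/\sqrt{\log(1+\varepsilon)}$,

$$
\mathbb E\|\sigma\circ Y\|_{\rm op}\le(1+\varepsilon)\big(\rho_1+\rho_2+c_\varepsilon\rho_*\sqrt{\log d}\big). \tag{7}
$$

Different terms of a splitting share the same signs. The proof of the next lemma first replaces these by independent signs, so that (7) applies.

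**Lemma 4.** *Let $\mathbf Z$ be supported on $S$ and have a splitting $(\mathbf Z^j)$. Suppose that every matrix $Y_j=\mathbf Z^j_{\langle j\rangle}$ has row norms at most $\rho_1$, column norms at most $\rho_2$ and absolute entries at most $\rho_*$. Suppose also that these matrices have at most $d\ge1$ nonzero rows in total. Then*

$$
sR^*(S)\le b\|\mathbf 1_S-\mathbf Z\|_1+(1+\varepsilon)\Lambda B\big(\rho_1+\rho_2+c_\varepsilon\rho_*\sqrt{\log d}\big). \tag{8}
$$

*In particular, $\varepsilon=1/2$ gives*

$$
sR^*(S)\le b\|\mathbf 1_S-\mathbf Z\|_1+\Lambda B\big(3\max\{\rho_1,\rho_2\}+12\rho_*\sqrt{\log d}\big). \tag{9}
$$

*Proof.* Write each loss value as $(1-Z_\alpha)l+Z_\alpha l$. The first parts contribute at most $b\|\mathbf 1_S-\mathbf Z\|_1$. If $Z_\alpha\ne0$, the second part equals $\phi_\alpha(Z_\alpha W_\alpha)$, where $\phi_\alpha(v)=Z_\alpha l(v/Z_\alpha,X_\alpha)$ is $\Lambda$-Lipschitz. The family $(\sigma\circ\mathbf Z^j)$ is a splitting of $\sigma\circ\mathbf Z$. Contraction and Lemma 1 therefore give

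$$
sR(S)\le b\|\mathbf 1_S-\mathbf Z\|_1+\Lambda B\,\mathbb E\max_j\|H_j\|_{\rm op},\qquad H_j=(\sigma\circ\mathbf Z^j)_{\langle j\rangle}.
$$

We pass to independent signs through trace moments. Let $H$ be the block-diagonal matrix whose blocks are independent copies of the individual $H_j$. For every integer $p\ge1$,

$$
\Big(\mathbb E\max_j\|H_j\|_{\rm op}\Big)^{2p}\le\sum_j\mathbb E\operatorname{tr}(H_jH_j^\top)^p=\mathbb E\operatorname{tr}(HH^\top)^p.
$$

By scaling, assume $\rho_*=1$. The matrix $H$ has independent signs. In proving (7), Bandeira and van Handel (2016, Section 3.1 and proof of Corollary 3.2) establish the moment bound

$$
\big(\mathbb E\operatorname{tr}(HH^\top)^p\big)^{1/(2p)}\le d^{1/(2p)}\Big(\sqrt{\lceil\rho_1^2+p/2\rceil}+\sqrt{\lceil\rho_2^2+p/2\rceil}+2\sqrt p\Big),
$$

which we use for $p\ge2$. Its right side is at most

$$
d^{1/(2p)}\big(\rho_1+\rho_2+\sqrt{2p+4}+2\sqrt p\big).
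$$

For $d\ge3$, put $u=\log d/(2\log(1+\varepsilon))>1$ and $p=\lceil u\rceil$. Then $2\le p\le2u$ and $d^{1/(2p)}\le1+\varepsilon$. Moreover,

$$
\sqrt{2p+4}+2\sqrt p\le4\sqrt p\le4\sqrt{2u}\le c_\varepsilon\sqrt{\log d}.
$$

This proves (8) for $d\ge3$.

For $d=1$, the only nonzero $H_j$ has norm at most $\rho_1$. For $d=2$, the same is true unless both rows lie in one block. In that case, the off-diagonal entry $\xi$ of their Gram matrix satisfies $\mathbb E\xi^2\le\rho_1^2$. The expected norm is then at most $\sqrt{\rho_1^2+\mathbb E|\xi|}\le\rho_1+1/2$, which suffices. Finally, (9) follows from $\tfrac32c_{1/2}<12$. $\square$

We prove Theorem 3 first, since the other lower bounds follow from it.

*Proof of Theorem 3.* Take the splitting of Lemma 2, and put $\rho=\max_j\|\mathbf Z^j_{\langle j\rangle}\|_{\rm line}$. We can apply (9) with

$$
\rho_1=\rho_2=\rho,\qquad \rho_*=\min\{\rho,1/\gamma_{\min}\},\qquad d=Js.
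$$

Since $b\|\mathbf 1_S-\mathbf Z\|_1+\Lambda B\rho=\Lambda\Gamma(S)$, this gives the upper bound on $R^*(S)$.

Let $\mathbf U$ attain (4). For every choice of signs,

$$
\|\sigma\circ\mathbf U\|_{\rm cn}\le\|\sigma\circ\mathbf U\|_{\rm abs}=\|\mathbf U\|_{\rm abs}\le B.
$$

The loss $l(w,x)=\Lambda[w]_h$ is admissible. Choosing $\mathbf W=\sigma\circ\mathbf U$ shows that $sR^*(S)\ge\Lambda\Gamma(S)$.

For the minimax lower bound, draw the labels as $X_\alpha=h\sigma_\alpha$. Test labels are independent of everything the learner sees, so its expected test loss is at least $\Lambda h/4$. The feasible point $\sigma\circ\mathbf U$ has average loss

$$
\frac{\Lambda}{4hs}\sum_{\alpha\in S}(h-U_\alpha)^2\le\frac{\Lambda}{4hs}\sum_{\alpha\in S}(h^2-hU_\alpha)=\frac{\Lambda h}4-\frac{\Lambda\Gamma(S)}{4s}.
$$

The supremum over labels is at least the average over them. Hence $\mathcal M(S)\ge\Lambda\Gamma(S)/(4s)$.

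For the minimax upper bound, we use classical symmetrization. Generate the random halves by choosing a uniform pairing $(\alpha_i,\alpha_i')_{i\le s/2}$ of $S$ and letting an independent sign select the test element of each pair. Put $f_{\mathbf W}(\alpha)=l(W_\alpha,X_\alpha)$. Given the pairing,

$$
\mathbb E\sup_{\mathbf W}\big(\operatorname{err}_{\rm Test}-\operatorname{err}_{\rm Train}\big)
=\frac2s\,\mathbb E\sup_{\mathbf W}\sum_i\sigma_i\big(f_{\mathbf W}(\alpha_i)-f_{\mathbf W}(\alpha_i')\big)\le4R(S).
$$

For the last step, split the supremum into two Rademacher suprema over subsets of $S$. Each has expectation at most $sR(S)$ by Jensen's inequality.

Let $\widehat{\mathbf W}$ solve the completion model, and let $\mathbf W^*$ minimize $\operatorname{err}_S$ over the ball. Then

$$
\mathbb E\operatorname{err}_{\rm Test}(\widehat{\mathbf W})\le\mathbb E\operatorname{err}_{\rm Train}(\mathbf W^*)+4R(S)=\operatorname{err}_S(\mathbf W^*)+4R(S).\qquad\square
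$$

**Lemma 5.** *If $S\cap I_\ell$ contains a box $P$ with integer sides $a$ and volume $V$, and $G$ covers $\ell$, then*

$$
\Gamma(S)\ge\min\{hV,\ B\psi_{G\ell}(a)\}.
$$

*Proof.* Apart from zero rows and columns, the unfolding $A$ of $\mathbf 1_P$ is an all-ones $a_A\times a_{A^c}$ matrix. Using only rows or only columns bounds its $\|\cdot\|_{\rm rc}$ norm by $V/\sqrt{D_A(a)}$. Placing $\mathbf 1_P$ entirely in component $G$ gives $\|\mathbf 1_P\|_{\rm abs}\le V/\psi_{G\ell}(a)$. Thus $\min\{h,B\psi_{G\ell}(a)/V\}\mathbf 1_P$ is feasible in (4). $\square$

*Proof of Theorem 1.* We construct a splitting of $\mathbf Z=\mathbf 1_S$. Give every matrix sample to the first term. If there are tensor samples, apply Lemma 3 to them and set

$$
Z^k_\alpha=\frac{\sqrt{t_k(\alpha)}}{\sqrt{t_1(\alpha)}+\sqrt{t_2(\alpha)}+\sqrt{t_3(\alpha)}},\qquad k=1,2,3.
$$

By the arithmetic–geometric mean inequality, the denominator is at least $3s_{\mathcal T}^{1/6}$. With $A=[3]\setminus\{k\}$, it follows that

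$$
(Z^k_\alpha)^2\le\frac{t_k(\alpha)}{9s_{\mathcal T}^{1/3}}=\frac{s_{\mathcal T}^{2/3}}9\cdot\frac1{t_A(\alpha)}.
$$

The tensor samples in one row of the mode-$k$ unfolding form an $A$-section. By Lemma 3, their squared entries sum to at most $s_{\mathcal T}^{2/3}/9$. The matrix adds at most $m$ to this sum. Every column has at most $n_{\max}$ entries, all in $[0,1]$. The upper bound is now (8) with

$$
\rho_1=s_{\mathcal T}^{1/3}/3+\sqrt m,\qquad\rho_2=\sqrt{n_{\max}},\qquad\rho_*=1,\qquad d=n_1+n_2+n_3.
$$

A cube of side $c$ has $\psi=c/3$. Lemma 5 and Theorem 3 give the lower bound. $\square$

*Proof of Theorem 2.* Put $S_\ell=S\cap I_\ell$, and omit the empty sets. Splitting the supremum gives

$$
sR^*(S)\le\sum_\ell s_\ell R^*(S_\ell).
$$

Clearly $R^*(S_\ell)\le b$. It therefore suffices to prove $s_\ell R^*(S_\ell)\le C_{K,J}\Lambda B\Psi_\ell(s_\ell)$.

Take the boxes $a(\alpha)$ of Lemma 3 for $S_\ell$. For $\alpha\in S_\ell$ and $j\in G$ with $\ell\sim j$, set

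$$
Z^j_\alpha=\frac{\gamma_{j\ell}\,\psi_{G\ell}(a(\alpha))}{\sqrt{D_{A_{j\ell}}(a(\alpha))}},
$$

and set all other entries to zero. By (5), this is a splitting of $\mathbf 1_{S_\ell}$. With $A=A_{j\ell}$ and $\Psi=\Psi_\ell(s_\ell)$,

$$
\Big(\frac{Z^j_\alpha}{\gamma_{j\ell}}\Big)^2\le\Psi^2\min\Big\{\frac1{a_A(\alpha)},\frac1{a_{A^c}(\alpha)}\Big\}\le\frac{\Psi^2}{\sqrt{s_\ell}}.
$$

The samples in a column form an $A$-section, and those in a row form an $A^c$-section. By Lemma 3, we may take

$$
\rho_1=\rho_2=2^{(K-1)/2}\Psi,\qquad\rho_*=s_\ell^{-1/4}\Psi,\qquad d=Js_\ell.
$$

Since $x^{-1/4}\sqrt{\log(Jx)}\le1+\sqrt{\log J}$ for $x\ge1$, inequality (9) gives the required bound.

For the lower bound, choose the array $\ell$ with the largest summand in $\mathcal E$. Let $G$ and $a$ attain $\Psi_\ell(s_\ell)$, and round each side of $a$ down to an integer. Each side shrinks by a factor of at most two. The rounded box therefore has volume between $2^{-K}s_\ell$ and $s_\ell$, and its value of $\psi_{G\ell}$ is at least $2^{-K/2}\Psi_\ell(s_\ell)$.

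Let $S$ be any set of the prescribed sizes that contains this box. Lemma 5 gives

$$
\frac{\Lambda\Gamma(S)}s\ge\frac{2^{-K}}s\min\{bs_\ell,\ \Lambda B\Psi_\ell(s_\ell)\}\ge\frac{\mathcal E}{2^KL}.
$$

The remaining claims follow from Theorem 3. $\square$

## C Proofs for Particular Norms

Each $D_A$ is nondecreasing in the sides of the box. Hence $\Psi_\ell$ is nondecreasing, and any box of volume at most $s$ gives a lower bound on $\Psi_\ell(s)$. Shrinking a box from volume $s'$ to volume $s$ multiplies each $D_A$ by at least $s/s'$. Hence $\Psi_\ell(s)/\sqrt s$ is nonincreasing. For a group with unit weights, we also have

$$
\frac1J\min_A\sqrt{D_A(a)}\le\psi_{G\ell}(a)\le\min_A\sqrt{D_A(a)}, \tag{10}
$$

where $A$ ranges over the group's unfoldings of array $\ell$.

*Proof of Corollary 1.* For one unfolding of an array with dimension vector $n$,

$$
\max_{a\in\mathcal B(s)}D_A(a)=\min\{s,\max\{n_A,n_{A^c}\}\}. \tag{11}
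$$

This gives all values of $\Psi_M$ and the value of $\Psi_{\mathcal T}$ for $(\mathrm S,\mathrm S,\mathrm S)$. For $(\mathrm S,\mathrm O,\mathrm O)$, it shows that the first group gives the stated value. The second group cannot exceed it, since there $\psi^2\le s\le\min\{n_1s,n_1n_2n_3\}$.

For $(\mathrm O,\mathrm O,\mathrm O)$, sort the sides of a box as $x\le y\le z$. Then $\min_kD_{\{k\}}=\max\{z,xy\}$, and

$$
z\le\min\{s,n_{\max}\},\qquad xy\le s^{2/3},\qquad(xy)^2\le x\cdot xyz\le n_{\min}s,\qquad xy\le n_{\min}n_{\rm mid}.
$$

Thus $\min_kD_{\{k\}}\le\Delta(s)$. The box $(1,1,\min\{s,n_{\max}\})$ attains the first expression in $\Delta(s)$. The box with $x=\min\{n_{\min},s^{1/3}\}$ and $y=z=\min\{n_{\rm mid},\sqrt{s/x}\}$ attains the second. Now apply (10). $\square$

*Proof of Theorem 4.* Write $\Psi=\Psi_{\mathcal T}$, and let $2\le\theta\le K$.

If $B\Psi(n^\theta)\ge c\,n^\theta$, then $B\Psi(s)\ge c\sqrt{sn^\theta}\ge cs$ for $s\le n^\theta$. For even $s$, Theorem 2 with no matrix samples then gives a set with

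$$
\mathcal M(S)\ge2^{-K-3}\min\{1,c\}. \tag{12}
$$

If $B\Psi(n^\theta)\le Cn^\theta$, then $B\Psi(s_{\mathcal T})\le C\sqrt{sn^\theta}$ whenever $s\ge n^\theta$. The matrix contributes at most $n^2\le\sqrt{sn^\theta}$ to $s\mathcal E$. Theorem 2 then gives $R^*(S)=O(\sqrt{n^\theta/s})$.

By (10), part (a) therefore follows once we check, for each listed norm and exponent, that

$$
\max_{a\in\mathcal B(n^\theta)}\min_AD_A(a)=n^{2\theta-K}. \tag{13}
$$

*Overlapped norm.* Here $2\theta-K=\theta(1-1/K)\ge1$. The longest side $a_k$ is at least $n^{\theta/K}$, so

$$
D_{\{k\}}(a)\le\max\{n,n^{\theta(1-1/K)}\}=n^{2\theta-K}.
$$

A cube attains this value in every mode.

*Square norm.* Here $2\theta-K=\lceil K/2\rceil\le\theta$, so (13) follows from (11).

*Tensor-train norm.* Here $2\theta-K=(\theta+1)/2$. Put $V=n^\theta$, $P_k=a_1\cdots a_k$ and $E_k=\max\{P_k,V/P_k\}$ for $0\le k\le K$. Choose $k$ with $P_{k-1}\le\sqrt V\le P_k$. Then

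$$
E_{k-1}E_k=Va_k\le Vn,
$$

so one of these two numbers is at most $\sqrt{Vn}$. Every $E_i$ is at most $E_0=E_K=V$. Hence $\min_{1\le i<K}E_i\le\sqrt{Vn}=n^{2\theta-K}$.

For the reverse inequality, give mode $\lceil K/2\rceil$ side $n$. Give the modes before it total volume $n^{(K-1)/3}$, and do the same for the modes after it. This is possible because $\lfloor(K-1)/2\rfloor\ge(K-1)/3$ for $K\ge3$. Every tensor-train unfolding keeps the middle mode together with one of these two sets. Thus $D_A\ge n^{(K+2)/3}=n^{2\theta-K}$.

*Part (b), and the lower bound for the complete norm.* Let $\theta=\theta_K$. The definition of $\nu$, together with parity, gives

$$
2K+1\le3\nu\le2K+5,\qquad 3\le\nu\le K,\qquad 2\theta-K=\frac{\theta(\nu+1)}{2\nu}.
$$

Take a box with $\nu$ sides equal to $n^{\theta/\nu}\le n$ and all other sides equal to one. Since $\nu$ is odd, every unfolding keeps at least $(\nu+1)/2$ of the long sides together. Hence $D_A\ge n^{2\theta-K}$ for every $A$.

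For any norm (3), the group attaining $\bar\gamma$ now gives $\Psi(n^\theta)\ge n^{\theta-K/2}/\bar\gamma$. So $B\Psi(n^\theta)\ge n^\theta$, and (12) proves (b).

*Upper bound for the complete norm.* Write $a_i=n^{x_i}$, where $0\le x_i\le1$ and $\sum_ix_i=\theta$. Choose $A\subseteq[K]$ to minimize

$$
\delta=\Big|\sum_{i\in A}x_i-\sum_{i\notin A}x_i\Big|,
$$

with $A$ the heavier side. Every positive $x_i$ with $i\in A$ is at least $\delta$, since otherwise moving it across would reduce $\delta$. In particular, $\delta\le1<\theta$, so $A$ is nonempty and proper.

Let $q$ be the number of positive $x_i$ with $i\in A$. Then $q\delta\le(\theta+\delta)/2\le q$, and therefore

$$
\delta\le\min\Big\{\frac{\theta}{2q-1},\ 2q-\theta\Big\}.
$$

If $2q-1\ge\nu$, this gives $\delta\le\theta/\nu$. Otherwise $2q\le\nu-1$, so $\delta\le\nu-1-\theta$. This too is at most $\theta/\nu$, because $\nu\ge3$ implies

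$$
(\nu-1)(3\nu-1)\le(3\nu-5)(\nu+1)\le2K(\nu+1).
$$

In both cases $D_A(a)=n^{(\theta+\delta)/2}\le n^{2\theta-K}$, which proves (13). $\square$

## References

Acar, E., Kolda, T. G., and Dunlavy, D. M. (2011). All-at-once optimization for coupled matrix and tensor factorizations. arXiv:1105.3422.

Bandeira, A. S., and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44, 2479–2506.

Barak, B., and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Bengua, J. A., Phien, H. N., Tuan, H. D., and Do, M. N. (2017). Efficient tensor completion for color image and video recovery: Low-rank tensor train. *IEEE Transactions on Image Processing*, 26.

Bollobás, B., and Thomason, A. (1995). Projections of bodies and hereditary properties of hypergraphs. *Bulletin of the London Mathematical Society*, 27.

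El-Yaniv, R., and Pechyony, D. (2009). Transductive Rademacher complexity and its applications. *Journal of Artificial Intelligence Research*, 35.

Ghadermarzy, N., Plan, Y., and Yılmaz, Ö. (2017). Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965.

Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *COLT*.

Huang, H., Liu, Y., and Zhu, C. (2020). A unified framework for coupled tensor completion. arXiv:2001.02810.

Li, J., and Ng, M. K. (2026). Tensor completion using subspace information. arXiv:2609.24501.

Lust-Piquard, F., and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik*, 29.

Mu, C., Huang, B., Wright, J., and Goldfarb, D. (2014). Square deal: Lower bounds and improved relaxations for tensor recovery. *ICML*.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory*, 61.

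Romashchenko, A., Shen, A., and Vereshchagin, N. (2002). Combinatorial interpretation of Kolmogorov complexity. *Theoretical Computer Science*, 271.

Salakhutdinov, R., and Srebro, N. (2010). Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. *NIPS*.

Shalev-Shwartz, S., and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

Shamir, O., and Shalev-Shwartz, S. (2014). Matrix completion with the trace norm: Learning, bounding, and transducing. *Journal of Machine Learning Research*, 15, 3401–3423.

Srebro, N., and Shraibman, A. (2005). Rank, trace-norm and max-norm. *COLT*.

Tomioka, R., and Suzuki, T. (2013). Convex tensor decomposition via structured Schatten norm regularization. *NIPS*.

Wimalawarne, K., and Mamitsuka, H. (2018). Efficient convex completion of coupled tensors using coupled nuclear norms. *NeurIPS*.

Wimalawarne, K., and Mamitsuka, H. (2021). Reshaped tensor nuclear norms for higher order tensor completion. *Machine Learning*, 110.

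Wimalawarne, K., Yamada, M., and Mamitsuka, H. (2017). Convex coupled matrix and tensor completion. arXiv:1705.05197.

Wimalawarne, K., Yamada, M., and Mamitsuka, H. (2020). Scaled coupled norms and coupled higher-order tensor completion. *Neural Computation*, 32.

Yu, C. L., and Xi, X. (2020). Tensor completion with nearly linear samples given weak side information. arXiv:2007.00736.
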